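# On the Cost of Averaging the Constraints of a Random Knapsack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a knapsack with $m$ unit capacities and $n$ objects whose weights and values are independent and uniform on $(0,1)$. Mamer and Schilling bounded its optimal value by averaging the $m$ constraints into one. We determine the additive error of this bound for $m=o(\log n)$. For fixed $m\ge2$ the error converges in law to $\chi^2_{m-1}/(2m+6)$. For $m\to\infty$ it is asymptotic to an explicit function. This function stays near $\frac12$ until $m$ is about $\log n/\log\log n$, and then rises abruptly to about $\frac12\log\log n$.

## 1 INTRODUCTION

The random knapsack problem with $m$ constraints is

$$V_n=\max_{J\subset\{1,\dots,n\}}\ \sum_{j\in J}X_j\qquad\text{subject to}\quad\sum_{j\in J}W_{ij}\le1\quad(i=1,\dots,m),\tag{1.1}$$

where all the $X_j$ and $W_{ij}$ are independent and uniform on $(0,1)$. Giving object $j$ the single weight $\overline W_j=(W_{1j}+\dots+W_{mj})/m$ produces the surrogate problem

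$$\overline V_n=\max_{J\subset\{1,\dots,n\}}\ \sum_{j\in J}X_j\qquad\text{subject to}\quad\sum_{j\in J}\overline W_j\le1.\tag{1.2}$$

In (1.2) the $m$ resources may be traded freely for one another. Thus $\overline V_n\ge V_n$, and the difference is the price of having to balance them.

We ask how large this price is. Put

$$v=(m+1)\Big(\frac{n}{(m+2)!}\Big)^{\frac1{m+1}},\qquad \Delta=\max_{0\le\tau<1}\Big\{\frac\tau2\log n-v\log\frac{\pi\tau}{\sin\pi\tau}\Big\}.\tag{1.3}$$

For fixed $m\ge2$, both values grow like a power of $n$, yet we show that their difference has a scaled chi-squared limit. When $m\to\infty$ and $m=o(\log n)$, we show that the difference is asymptotic to $\frac12+\Delta/m$.

Problem (1.1) was studied by Frieze and Clarke (1984). Mamer and Schilling (1988, Example 2) compared it with (1.2) and proved that $\overline V_n/v\to1$ for fixed $m$. Schilling (1990) proved that also $V_n/v\to1$, and Schilling (1994) gave asymptotic bounds when $m$ grows with $n$. To our knowledge, not even the order of $\overline V_n-V_n$ has been determined before.

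Finer results exist when the capacities are proportional to $n$. Van de Geer and Stougie (1991) prove asymptotic normality for fixed $m$. Lueker (1982), Dyer and Frieze (1989), and Borst, Dadush and Mikulincer (2023) bound the gap to the linear relaxation in such models. From these authors we take the plan of using up slack with objects of small reduced value. Their bounds give an order of magnitude, and require $m$ to be fixed or the number of objects to exceed a polynomial in $m$. Here we need exact constants, and the knapsack may hold fewer objects than it has constraints.

Section 2 builds up to the main result, Theorem 1. Section 3 works out some cases, including the location of the transition and the largest error over all $m$.

## 2 RESULTS

Write $d=m+1$. From (1.3),

$$d\log v=\log n+O(m).\tag{2.1}$$

Two ranges of $m$ can be set aside. If $m=1$, the two problems coincide. If $m/\log n$ is bounded below, then $v$ is bounded. Since $E\overline V_n\le v$ (see the remark after Lemma 1), the difference is then bounded in probability. We therefore assume

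$$2\le m=o(\log n),\quad\text{and }m\text{ is either constant or tends to infinity.}\tag{A1}$$

By (2.1), $v\to\infty$.

DEFINITIONS: For a random $Y_n$, we write $Y_n\sim y_n$ if $Y_n/y_n\to1$ in probability. "Whp" means with probability tending to 1. The letters $c,C$ denote positive constants that may change from line to line.

Let $\psi(\tau)=\log(\pi\tau/\sin\pi\tau)$. This is a power series in $\tau^2$ with positive coefficients and first term $\pi^2\tau^2/6$. Hence

$$\psi''\ge\frac{\pi^2}3,\qquad \Delta\le\min\Big\{\frac12\log n,\ \frac{3\log^2n}{8\pi^2v}\Big\}.\tag{2.2}$$

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and $M=\mathrm{Id}+\mathbf 1\mathbf 1^T$. We use the dual norms

$$\|z\|^2=z\cdot Mz=|z|^2+(\mathbf 1\cdot z)^2,\qquad \|z\|_*^2=z\cdot M^{-1}z=|z|^2-(\mathbf 1\cdot z)^2/d.$$

Note that $\|\mathbf 1\|^2=md$ and $\|\mathbf 1\|_*\le1$. Let $k=v(d+1)/d$. Let $\Sigma=\{b\in\mathbb R^m:b\ge0,\ \mathbf 1\cdot b\le d\}$, a simplex of volume $|\Sigma|=d^m/m!\ge1$.

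We may replace $n$ by a Poisson number of objects with mean $n$. Indeed, $P(\overline W_j\le t)\le(et)^m$. Taking $t=n^{-1/3}$ shows that the largest feasible set for (1.2) has $O_P(n^{1/3})$ members. The two samples can be coupled to differ by $O_P(\sqrt n)$ objects. By exchangeability, whp none of these lies in an optimal set of the larger sample, so neither value changes.

We then extend the Poisson process, with the same intensity $n$, to all of $\{X\le1,\ W\in[0,\infty)^m\}$. Each added object has a negative value or a weight above 1, so $V_n$ is unchanged. In $\overline V_n$ we allow only the original objects, which we call *genuine*.

Let $a_j=v(W_{1j},\dots,W_{mj})$ and $\ell(J)=\sum_{j\in J}a_j$, so that $J$ is feasible for (1.1) when $\ell(J)\le v\mathbf 1$. For a price vector $u\in(0,\infty)^m$, let $\Pi(u)=\prod_iu_i$ and define the reduced values $r^u_j=dX_j-u\cdot a_j$. Then

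$$d\sum_{j\in J}X_j=\sum_{j\in J}r_j^u+u\cdot\ell(J).\tag{2.3}$$

The dual function and its smoothing are

$$D(u)=v\mathbf 1\cdot u+\sum_j(r_j^u)^+,\qquad D_\tau(u)=v\mathbf 1\cdot u+\tau\sum_j\log\big(1+e^{r_j^u/\tau}\big).$$

By (2.3), $dV_n\le D(u)\le D_\tau(u)$. Also $d\overline V_n\le D(u)$ when $u$ is a multiple of $\mathbf 1$. Finally, write $r_j=r_j^{\mathbf 1}$, $D=D(\mathbf 1)$, and

$$Z=\sum_{r_j>0}a_j-v\mathbf 1,\qquad Q=\frac{\|Z\|_*^2}{2v},\qquad \overline Q=\frac{(\mathbf 1\cdot Z)^2}{2vmd}.$$

Our aim is to prove

$$d\overline V_n=D-\overline Q+o_P(m+\Delta),\qquad dV_n=D-Q-\Delta+o_P(m+\Delta).\tag{2.4}$$

We shall use an inequality of Bobkov and Chistyakov (2014): if independent random vectors in $\mathbb R^m$ have densities bounded by $\sigma_j^{-m}$, then their sum has density at most $(e/\sum\sigma_j^2)^{m/2}$. We call this the *density bound*.

**Lemma 1** *(i) Let $b$ be uniform on $\Sigma$. Then $Eb=\mathbf 1$, $Ebb^T=\frac d{d+1}M$ and $\operatorname{Cov}b=\frac d{d+1}M^{-1}$. For an absolute constant $c$, $Ee^{c|w\cdot b|}\le2$ whenever $\|w\|\le1$.*

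*(ii) Fix $u$. The numbers $s_j=1-r_j^u/d$ form a Poisson process with an expected $ks^d/\Pi(u)$ points in $(0,s)$. Given these numbers, the vectors $(u_ia_{ij})_{i\le m}$ are independent and uniform on $s_j\Sigma$.*

*(iii) For real $t$ and each $i$,*
$$E\sum_j(r^u_j+t)^+=u_i\,E\sum_ja_{ij}1_{\{r_j^u+t>0\}}=\frac{v\,(1+t/d)_+^{d+1}}{\Pi(u)}.$$

Proof: The moments in (i) are those of the Dirichlet law. The last claim of (i) is Borell's (1974) lemma: every linear functional $Y$ of a log-concave vector with $EY^2\le1$ satisfies $Ee^{c|Y|}\le2$. In the coordinates $(r^u,a)$, the objects have constant intensity $n/(dv^m)=k/|\Sigma|$ on $\{a\ge0,\ u\cdot a\le d-r^u\}$. This gives (ii), and (iii) follows by integration. ■

In particular $EZ=0$ and $ED=dv$. Expected sums over genuine objects are the same for a fixed sample as for a Poisson one. So $E\overline V_n\le v$ for all $m$ and $n$.

**Lemma 2** *(i) $(D-dv)/\sqrt{2vd/(d+2)}$ is asymptotically standard normal, $EQ\le m/2$, and $E\overline Q\le1/2$.*

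*(ii) If $m$ is fixed, $2(d+2)(Q-\overline Q)/d$ converges in law to $\chi^2_{m-1}$.*

*(iii) If $m\to\infty$, then $Q/d\to\frac12$ in probability.*

Proof: Both $D-mv$ and $Z+v\mathbf 1$ are compound Poisson sums with an expected $k$ terms. The terms of the first have second moment $2d^2/((d+1)(d+2))$ and third moment at most 6. This gives the normal limit.

By Lemma 1, $Y=M^{-1/2}Z$ has covariance $\frac{vd}{d+2}\mathrm{Id}$. Now $2vQ=|Y|^2$, and $2v\overline Q$ is the square of the component of $Y$ along $M^{1/2}\mathbf 1$. This gives the rest of (i), and (ii) follows from the central limit theorem.

For (iii), $EQ/d=m/(2d+4)$. By Lemma 1(i),
$$\operatorname{Var}|Y|^2\le2mv^2+kE\|b\|_*^4\le C(mv^2+m^2v)=o(m^2v^2).\quad■$$

Duality alone does not see the term $\Delta$ in (2.4). That term arises because few sets fill all $m$ constraints at once, as the next lemma shows.

**Lemma 3** *Let $m\to\infty$ and $0<\tau=\tau_n<1$. Let $\mathcal N\subset[\frac12,2]^m$ be a deterministic set of $n^{o(1)}$ price vectors. Then whp*
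$$dV_n\le D_\tau(u)-\big(\tfrac12-o(1)\big)\tau\log n\qquad\text{for all }u\in\mathcal N.$$

Proof: Call a feasible set $J$ *tight* if $mv-\mathbf 1\cdot\ell(J)\le\log n$. For a feasible set that is not tight, (2.3) is at most $D(u)-\frac12\log n$, which suffices.

With $s_j=1-r^u_j/d$ we have $\mathbf 1\cdot a_j\le d-r_j\le2ds_j$. Whp at most $v$ objects have $d-r_j<d/8$, since their expected number is $k8^{-d}$. Every other object has $s_j\ge1/16$, and hence $\mathbf 1\cdot a_j\le32ds_j^2$. Since $\log n=o(mv)$, whp every tight $J$ satisfies $\sum_Js_j^2\ge cv$, for all $u\in\mathcal N$.

Fix $u$ and condition on the numbers $r^u_j$. If $\sum_Js_j^2\ge cv$, then $\ell(J)$ has density at most $(C/\sqrt v)^m$, by Lemma 1(ii) and the density bound. By (2.1), such a $J$ is tight with probability at most
$$\Big(\frac C{\sqrt v}\Big)^m\frac{(\log n)^m}{m!}\le\Big(\frac{C\log v}{\sqrt v}\Big)^m=n^{-1/2+o(1)}.$$
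The sum of $\exp(\sum_Jr_j^u/\tau)$ over all finite $J$ is $\prod_j(1+e^{r_j^u/\tau})$. Apply Markov's inequality and a union bound over $\mathcal N$. Whp the tight sets contribute at most a fraction $n^{-1/2+o(1)}$ of this sum, for every $u$. Keep one term, take logarithms, and use (2.3). ■

When $v=o(\log n)$, a one-pass rule matches this bound. The rule adjusts its acceptance region to the remaining capacity, as in Lueker's (1998a) analysis of the on-line knapsack.

**Lemma 4** *If $v=o(\log n)$, then (2.4) holds.*

Proof: Here $m\to\infty$ and $\Delta=(\frac12-o(1))\log n$. By Lemma 2, each of $D-dv$, $Q$ and $\overline Q$ is $o_P(\log n)$.

For the upper bounds, $d\overline V_n\le D$. For fixed $\tau<1$, Lemma 1(ii) gives
$$E(D_\tau(\mathbf 1)-D)\le k\int e^{-(1-\tau)|x|}\,dx=O(v).$$
Apply Lemma 3 with $\mathcal N=\{\mathbf 1\}$ and let $\tau\uparrow1$. We get $dV_n\le D-\frac12\log n+o_P(\log n)$.

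For the lower bounds, use only objects with $X_j\ge1-1/d$. Their vectors $a_j$ have intensity $k/|\Sigma|$. For $\zeta>0$ and a vector $z>0$ with geometric mean $G$, let
$$\Omega(z,\zeta)=\Big\{0\le a<z:\ -\sum_i\log(1-a_i/z_i)\le m\zeta\Big\}.$$
The substitution $a_i=z_i(1-e^{-y_i})$ gives $|\Omega(z,\zeta)|\ge(G\zeta e^{-\zeta})^m\,m^m/m!$. Put $\lambda=(2e)^{1/m}=1+O(1/m)$. Then
$$G\zeta e^{-\zeta}\ge\lambda\quad\text{implies}\quad|\Omega(z,\zeta)|\ge2|\Sigma|.\tag{2.5}$$

First take $z=v\mathbf 1$ and $\zeta=\lambda/(v-4)$. For large $n$, (2.5) applies, so whp the region contains at least $v$ objects. They are genuine and satisfy $\overline W_j\le\zeta$. Thus $d\overline V_n\ge m\lfloor1/\zeta\rfloor=dv-O(m+v)$, as required.

Next define $g_0=1$ and $g_j=g_{j-1}\exp(1/g_{j-1})$. Then $g_{j-1}\ge j$, so $g_j-g_{j-1}\le1+\frac1{2j}+\frac1{j^2}$. Therefore $g_j\le j+\frac12\log j+C$.

Give the objects independent uniform arrival times in $(0,1)$. Suppose the remaining capacity $z$ has geometric mean at least $\lambda g_j$. Accept the next object that falls in $\Omega(z,1/g_{j-1})$. It fits, and it leaves a geometric mean of at least $\lambda g_{j-1}$. By (2.5), acceptable objects arrive at rate at least $2k$.

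Starting from $z=v\mathbf 1$, we therefore whp pack $\lfloor v/\lambda-\frac12\log v-C\rfloor$ objects. By (2.1), $dV_n\ge dv-\frac12\log n-O(m+v)$. ■

It remains to treat the case

$$v/\log n\ \text{ is bounded away from }0.\tag{A2}$$

Under (A1) and (A2), $m/v\to0$.

**Lemma 5** *Under (A2), $d\overline V_n=D-\overline Q+o_P(m)$.*

Proof: Write $y_j=\mathbf 1\cdot a_j$. Let $u=(1+\kappa)\mathbf 1$ with $\kappa=x/\sqrt{vmd}$. The quantity $D(u)-D+\kappa\mathbf 1\cdot Z$ is the sum of $|r^u_j|$ over the objects for which $r_j$ and $r^u_j$ differ in sign. For fixed $x$, each term is at most $2d|\kappa|=O(v^{-1/2})$. The mean of the sum is
$$v\big(m\kappa+(1+\kappa)^{-m}-1\big)\to x^2/2.$$
Its variance is therefore $O(v^{-1/2})$.

Convex random functions that converge pointwise in probability converge uniformly on compact sets in probability (Pollard, 1991). Since $\mathbf 1\cdot Z/\sqrt{vmd}=O_P(1)$, the minimum of $D(u)$ over $\kappa$ is $D-\overline Q+o_P(1)$, and it is attained at some $x=O_P(1)$.

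At the minimizer let $J=\{j:r_j^u>0\}$. Almost surely at most one object has $r^u_j=0$. The one-sided derivatives in $\kappa$ then show that whp the slack $mv-\sum_Jy_j$ lies in $[0,2d]$.

Fix $0<\varepsilon<\frac14$ and put $\zeta=(m/v)^{1/4}$. Consider the two regions
$$\{\zeta\le r\le2\zeta,\ \ m\le y\le m+\varepsilon\},\qquad\{-2\zeta\le r\le-\zeta,\ \ m+2\varepsilon\le y\le m+3\varepsilon\}.$$
Whp each contains at least $c\varepsilon v\zeta$ objects, and $v\zeta/m\to\infty$. In both regions $|r^u-r|=O_P(v^{-1/2})=o_P(\zeta)$. So whp $J$ contains all the objects of the first region and none of the second.

Exchanging an object of the first region for one of the second reduces the slack by between $\varepsilon$ and $3\varepsilon$. It reduces $\sum_Jr_j^u$ by $O(\zeta)$. After at most $2d/\varepsilon$ exchanges the slack lies in $[0,3\varepsilon]$. Every object used has $X_j>0$ and $y_j\le2d\le v$, so it is genuine. By (2.3), whp
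$$D(u)\ge d\overline V_n\ge D(u)-6\varepsilon-O(d\zeta/\varepsilon).$$
Since $\zeta\to0$ and $\varepsilon$ is arbitrary, the lemma follows. ■

To use up the slack in all $m$ constraints we need a result on subset sums. Its proof combines Lueker's (1998b) idea of following the measure of the reachable targets with the conductance argument of Lovász and Simonovits (1993).

**Lemma 6** *Let $R\to\infty$ and $m=o(R)$, and let $b_1,\dots,b_R$ be independent and uniform on $\Sigma$. Let $A\subset\mathbb R^m$ be a Borel set with*
$$|A|\ge R^{m/2}e^{-o(R)},\qquad\sup_{y\in A}\|y-\tfrac R2\mathbf 1\|_*=o(R).$$
*Then whp some subset of the $b_j$ has its sum in $A$.*

Proof: Split $y-\frac R2\mathbf 1$ into parts parallel and orthogonal to $\mathbf 1$. The two norms agree on the orthogonal part, and $\|\mathbf 1\|\le d=o(R)$. So each $y\in A$ satisfies $\|y-q\mathbf 1\|=o(R)$ for some integer $q=R/2+o(R)$. For one such $q$ there is thus a set $A_0\subset A-q\mathbf 1$, of volume at least $|A|/R$, on which $\|z\|=o(R)$.

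Let $\gamma$ denote both the density $\sqrt d\,(2\pi R)^{-m/2}e^{-\|z\|^2/2R}$ and the Gaussian measure it defines. Then $\gamma(A_0)\ge e^{-L}$ for some $L=o(R)$. We may assume $L/m\to\infty$.

*A smoothness estimate.* Let $\xi$ be the difference of two independent uniform points of $\Sigma$. For $z\in\mathbb R^m$ put $z_0=-\mathbf 1\cdot z$ and $\varrho(z)=\frac1{2d}\sum_{i=0}^m|z_i|$. The set $\Sigma\cap(\Sigma+z)$ is a copy of $\Sigma$ scaled by $(1-\varrho(z))_+$. Hence $\xi$ has density $f=(1-\varrho)_+^m/|\Sigma|$.

By polar integration, the measure with density $(1-\varrho)_+^{m-1}/|\Sigma|$ has mass 2. It is invariant under permutations of $z_0,\dots,z_m$. Normalize it to be a probability. For a direction $\theta$ we have $\sum_{i=0}^m\theta_i=0$, so $\sum_{i=0}^m\theta_i\operatorname{sgn}z_i$ has second moment at most $2\|\theta\|^2$. Therefore $\int|\partial_\theta f|\le\sqrt2\,\|\theta\|$. It follows that, for any Borel set $U$, the function $p(x)=P(x+\xi\in U)$ is 2-Lipschitz for $\|\cdot\|$.

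*One step.* Let $\Phi$ be the standard normal distribution function and let $I=\Phi'\circ\Phi^{-1}$, which is concave. Suppose that $\beta=\gamma(U)$ satisfies $\beta_0:=\min(\beta,1-\beta)\ge e^{-L}$. Then $c\beta_0\le I(\beta)\le C\beta_0\sqrt L$. Define
$$\Gamma=\int1_{\{x\in U,\ x+\xi\notin U\}}\min\{\gamma(x),\gamma(x+\xi)\}\,dx.$$
Clearly $\Gamma\le\beta_0$ and $\gamma(U\cup(U+\xi))\ge\beta+\Gamma$. We claim that
$$E\Gamma\ge cI(\beta)/\sqrt R.\tag{2.6}$$

Let $U_1=\{x\in U:p(x)\ge\frac34\}$ and $U_2=\{x\notin U:p(x)\le\frac14\}$, and let $U_3$ be the rest of $\mathbb R^m$. The first two sets are at distance at least $\frac14$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\Phi^{-1}(1-\gamma(U_2))-\Phi^{-1}(\gamma(U_1))\ge\frac1{4\sqrt R}.$$
Suppose $\gamma(U_3)\le\beta_0/2$. Then the left side is the integral of $1/I$ over an interval of length $\gamma(U_3)$ containing $\beta$, and $I\ge I(\beta)/2$ on that interval. So $\gamma(U_3)\ge I(\beta)/(8\sqrt R)$. The same holds if $\gamma(U_3)>\beta_0/2$, because $L=o(R)$.

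Since $\xi$ is symmetric,
$$2E\Gamma=\int E\Big[\,|1_U(x)-1_U(x+\xi)|\,\min\{\gamma(x),\gamma(x+\xi)\}\Big]dx.$$
For $x\in U_3$, the first factor equals 1 with probability at least $\frac14$. For $\|x\|\le R$, Lemma 1(i) gives $E|\log(\gamma(x+\xi)/\gamma(x))|\le2$. Hence the minimum is at least $e^{-16}\gamma(x)$ with probability at least $\frac78$. Thus
$$E\Gamma\ge c\big(\gamma(U_3)-\gamma\{\|x\|>R\}\big).$$
The last measure is at most $2^{m/2}e^{-R/4}$, which is negligible beside $e^{-L}/\sqrt R$. This proves (2.6).

*Iteration.* For $j\le t=\lfloor R/4\rfloor$, let $\xi_j=b_j-b_{q+j}$ and $A_j=A_{j-1}\cup(A_{j-1}+\xi_j)$. Let $\sigma$ be the first $j$ with $\gamma(A_j)>1-e^{-L}$.

Up to time $\sigma$, each step raises $\Phi^{-1}(\gamma(A_j))$ by at least $\Gamma/(2I(\beta))$, by the concavity of $I$. These lower bounds are at most $C$, and have conditional mean at least $c/\sqrt R$. Their total is at most $2\sqrt{2L}+C$. Hence $E\min(\sigma,t)\le C\sqrt{LR}=o(R)$, and whp $\gamma(A_t)>1-e^{-L}$.

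*Conclusion.* Let $z=\sum_{j\le q}(b_j-\mathbf 1)$. If $z\in A_t$, then $\sum_{j\le q}b_j-\sum_{j\in S}\xi_j$ lies in $A$ for some $S\subset\{1,\dots,t\}$, and this vector is a subset sum.

Since $E\|z\|^2\le mR$, whp $\|z\|^2\le LR$. Whp the part of this ball outside $A_t$ has volume at most $(2\pi R)^{m/2}e^{-L/2}$. The vectors $b_{t+1},\dots,b_q$ played no part in defining $A_t$. Given all the others, $z$ therefore has density at most $(C/\sqrt R)^m$. So $P(z\notin A_t)\le o(1)+C^me^{-L/2}\to0$. ■

We now come to the main step. We perturb the reduced values at random, just enough to produce somewhat more than $\sqrt n$ good packings. Lemma 6 will then complete one of them.

**Lemma 7** *Under (A2), $dV_n=D-Q-\Delta+o_P(m+\Delta)$.*

Proof: *Step 1. Parameters.* The maximizer $\tau^*$ in (1.3) satisfies $v\psi'(\tau^*)=\frac12\log n$. By (A2), $\tau^*$ is bounded away from 1 and is of order $(\log n)/v$. Also $\Delta$ is of order $v\tau^{*2}$.

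Fix a small $\varepsilon>0$ and a large $K$. Until Step 6, constants may depend on both. Put
$$\tau=(1+\varepsilon)\tau^*+\varepsilon\sqrt{m/v},\qquad N=v\tau,\qquad\delta=(\log v)^{-1/10}.$$
Then $\tau$ is bounded away from 1, $\tau/d\to0$, and $N\tau$ is of order $m+\Delta$. Also $N\ge c\log n$, so $m\le C\delta^{10}N$ by (2.1).

Let $\Lambda$ be logistic, that is, $P(\Lambda\le x)=1/(1+e^{-x})$. Then $E(r+\tau\Lambda)^+=\tau\log(1+e^{r/\tau})$ and $Ee^{\tau\Lambda}=e^{\psi(\tau)}$. Let $\eta(x)$ be the entropy of a coin with bias $1/(1+e^{-x})$, and let $\Theta=E(1+\tau\Lambda/d)_+^{d+1}$. Lemma 1(ii) and (iii) give the first formula below, and the second defines $H$:
$$\Theta-1=\frac kv\,\tau^2\!\int\log(1+e^{-|x|})\Big(1-\frac{\tau x}d\Big)_+^m dx,\qquad H=\frac{k\tau}\Theta\int\eta(x)\Big(1-\frac{\tau x}d\Big)_+^m dx.$$
Since $(1-\tau x/d)_+^m\le e^{\tau|x|}$, we have, with constants independent of $\varepsilon$,
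$$0\le\Theta-1\le C\tau^2,\qquad cN\le H\le CN.\tag{2.7}$$

If $m\to\infty$, dominated convergence lets us replace $(1-\tau x/d)^m_+$ by $e^{-\tau x}$. The resulting integrals are evaluated by the identity $\int\tau\log(1+e^{r/\tau})e^{-r}dr=e^{\psi(\tau)}$ and its derivative in $\tau$. This gives
$$\log\Theta=\psi(\tau)+o(\tau^2),\qquad H=v\psi'(\tau)+o(N)\qquad(m\to\infty).\tag{2.8}$$
In all cases,
$$H\ge\tfrac12\log n+cN.\tag{2.9}$$
For $m\to\infty$ this follows from (2.8), (2.2) and $\tau-\tau^*\ge\varepsilon\tau/2$. For fixed $m$ it follows from (2.7), since $N\ge\varepsilon\sqrt v$.

*Step 2. Uniform estimates.* Let $\mathcal H$ be a $\delta^2\tau$-net of the ball $\|h\|\le K\sqrt{m/v}+\delta\tau$. The radius of this ball is $O(\tau)$ and tends to 0. We may take $|\mathcal H|\le(C/\delta^2)^m$, so that $\log|\mathcal H|$ is both $o(\log n)$ and $o(\delta^4N)$.

To each $h\in\mathcal H$ attach the prices
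$$u=\alpha(\mathbf 1+h),\qquad\alpha=\Theta^{1/d},$$
and write $g=u-\mathbf 1$. Since $0\le\alpha-1\le C\tau^2/d$, we have $\|g\|\le C\tau$ and $\max_i|g_i|\to0$.

Mark the objects with independent logistic variables $\Lambda_j$, and let $\mu$ be the intensity of the marked process. For fixed $u$, define the following functions of a marked object:
$$x=r^u/\tau,\qquad\chi=1_{\{x+\Lambda>0\}},\qquad\chi_0=1_{\{r>0\}},\qquad\iota=\log(1+e^x)-\chi x.$$
Given $x$, the probability of the observed value of $\chi$ is $e^{-\iota}$. Thus $\iota$ has conditional mean $\eta(x)$.

**Sublemma 8** *Let $\|w\|\le1$ and let $B$ be a constant. Each of the functions*
$$f_1=(\chi-\chi_0)\,w\cdot a,\quad f_2=\log(1+e^x)-\chi_0x,\quad f_3=\iota,\quad f_4=\iota1_{\{|x|\le B\}},\quad f_5=1_{\{|x|\le B\}}$$
*satisfies $\int(e^{c|f|}-1)\,d\mu\le CN$, uniformly in $h$ and $w$.*

The numbers $x_j$ have intensity at most $CNe^{\tau|x|}$. Also $\iota\le e^{-|x|}+|x|1_{\{\chi\ne1_{x>0}\}}$, and the last event has conditional probability at most $e^{-|x|}$. This settles $f_3$, $f_4$ and $f_5$.

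For $f_1$, use Lemma 1(ii) with prices $\mathbf 1$ to write $a=sb$ and $r=d(1-s)$. Then $\chi_0=1$ when $s<1$, and $\chi=1$ when
$$s<\hat s=\frac{(d+\tau\Lambda)_+}{d+g\cdot b}.$$
Given $b$ and $\Lambda$, the set $\{\chi\ne\chi_0\}$ has measure $k|\hat s^d-1|\le kYe^Y$, where
$$Y=\tau|\Lambda|+2|g\cdot b|\le\tau|\Lambda|+4|h\cdot b|+C\tau^2.$$
On that set $s\le2+2|\Lambda|/d$. Since $|w\cdot b|\le d$, it follows that $|w\cdot a|\le2|w\cdot b|+2|\Lambda|$ there.

Recall that $\tau$ is bounded away from 1, $\|h\|\to0$ and $\|h\|\le C\tau$. For small $c$, Hölder's inequality and Lemma 1(i) give
$$\int1_{\{\chi\ne\chi_0\}}e^{c|w\cdot a|}\,d\mu\le kE\big[Ye^{Y+2c|w\cdot b|+2c|\Lambda|}\big]\le Ck\tau.$$
This settles $f_1$.

The same bound holds with $\Lambda$ replaced by 0. That settles $f_2$, because
$$f_2=\log(1+e^{-|x|})+|x|1_{\{\chi_0\ne1_{x>0}\}},$$
and $|x|\le|g\cdot a|/\tau$ on the last event. The sublemma is proved.

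By the exponential formula for Poisson sums, the sum of any such $f$ over the objects is within $\delta^2N$ of $\int f\,d\mu$, except with probability $2e^{-c\delta^4N}$. The same is true of sums over an independent thinning of the process. Whp these estimates hold at once for all $h\in\mathcal H$ and all $w$ in a $\frac12$-net of the unit sphere, which needs at most $5^m$ points.

We next compute the means. Put
$$p=\prod_i(1+h_i)^{-1}=1-\mathbf 1\cdot h+\tfrac12\|h\|^2+O(\|h\|^3).$$
By Lemma 1(iii), $\int\chi a_i\,d\mu=vp/(1+h_i)$. Now
$$\frac p{1+h_i}-1+(Mh)_i=(p-1+\mathbf 1\cdot h)+(1-p)h_i+\frac{ph_i^2}{1+h_i},$$
and the vector on the right has dual norm $O(\|h\|^2)$. Hence
$$\Big\|\int(\chi-\chi_0)a\,d\mu+vMh\Big\|_*\le Cv\|h\|^2\le C\delta^2N.\tag{2.10}$$

Next, $D_\tau(u)=D-g\cdot Z+\tau\sum_jf_2$. Taking expectations and using Lemma 1(iii),
$$\tau\int f_2\,d\mu=v\alpha(m+\mathbf 1\cdot h+p)-dv=v\log\Theta+\tfrac v2\|h\|^2+o(N\tau).\tag{2.11}$$

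Finally, $\int f_3\,d\mu=\alpha pH=H+o(N)$. By (2.9) we can fix $B$ so large that $\int f_4\,d\mu\ge\frac12\log n+cN$.

*Step 3. The upper bound.* From now on we work on the event $\|Z\|_*\le K\sqrt{mv}$. By Lemma 2 it has probability at least $1-K^{-2}$. Choose $h\in\mathcal H$ nearest to
$$v^{-1}M^{-1}\big(Z+\tfrac12\delta N\mathbf 1\big).$$
Then $(g-h)\cdot Z=O(\tau^2\sqrt{mv})=o(N\tau)$, and
$$-h\cdot Z+\tfrac v2\|h\|^2=-Q+\tfrac v2\|h-v^{-1}M^{-1}Z\|^2=-Q+o(N\tau).$$
By (2.11), whp
$$D_\tau(u)=D-Q+v\log\Theta+o(N\tau).\tag{2.12}$$
When $m\to\infty$, Lemma 3 now gives
$$dV_n\le D-Q+v\log\Theta-\tfrac\tau2\log n+o(N\tau).\tag{2.13}$$
For fixed $m$, (2.13) follows from $dV_n\le D_\tau(u)$, because $\tau\log n\to0$.

*Step 4. Many good packings.* Let $\rho=\tau/\sqrt\delta$. Each object with $a\in\Sigma$ and $-\rho-2\delta N/k\le r\le-\rho$ is placed in a *reserve*, independently with probability $\frac12$. The size $R$ of the reserve is Poisson with mean $\delta N$, so $R\sim\delta N$ and $m=o(\delta N)$. Its vectors $a_j$ are independent and uniform on $\Sigma$. The reserve is independent of the other objects, and hence of $Z$ and $u$.

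Removing the reserve hardly changes the means of Step 2. For a reserve object, $\chi=1$ requires $\tau|\Lambda|+|g\cdot a|\ge\rho$. By the fourth moment bound, this has probability $O(\delta^2)$. By Cauchy–Schwarz, the mean of $\sum f_1$ changes by $O(\delta^2N)$. The means of $\sum f_3$ and $\sum f_4$ change by $O(\delta N)$.

Let $J$ be the set of objects outside the reserve with $\chi_j=1$. Let $\mathcal W$ be the set of objects outside the reserve with $|x_j|\le B$. Condition on all the objects outside the reserve, and on their marks except for those in $\mathcal W$. Let $\nu$ be the conditional law of $J$, so that $\nu(J)=\exp(-\sum_{\mathcal W}\iota_j)$.

By Step 2 and the choice of $h$, whp $|\mathcal W|\le CN$ and
$$\big\|v\mathbf 1-\ell(J)-\tfrac12\delta N\mathbf 1\big\|_*\le C\delta^2N,\qquad\sum_{j\notin\text{reserve}}\iota_j\le H+o(N),\qquad\nu(J)\le n^{-1/2}e^{-cN}.\tag{2.14}$$
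Call a possible value of $J$ *good* if it satisfies (2.14). By Markov's inequality, whp the good sets have $\nu$-mass at least $\frac12$.

Say that $J$ and $J'$ *collide* if $\ell(J)$ and $\ell(J')$ differ by at most $\varepsilon$ in every coordinate. We bound the $\nu\otimes\nu$-mass of colliding good pairs.

First consider pairs that differ in at most $\delta N$ objects. Since $|\mathcal W|\le CN$, each $J$ has $e^{o(N)}$ such partners. So the good pairs of this kind have mass at most
$$n^{-1/2}e^{-cN/2}\le v^{-m/2}\le(\delta N)^{-m/2}.$$

For the other pairs, fix any $h\in\mathcal H$ and condition on the numbers $r_j^u$ outside the reserve. These determine the law of $J\cap\mathcal W$. The vectors $a_j$ for $j\in\mathcal W$ are independent. Their densities are at most $C^m$, since $s_j\ge\frac12$ and removing the reserve at most doubles a conditional density.

By the density bound, a pair that differs in more than $\delta N$ objects collides with probability at most $(C/\sqrt{\delta N})^m$. Apply Markov's inequality and a union bound over $\mathcal H$. Whp the colliding pairs of this kind have mass at most $(\delta N)^{-m/2}e^{\delta^4N}$ for every $h$, and in particular for the one we chose.

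*Step 5. Completing a packing.* Let $A$ be the union, over good $J$, of the cubes $v\mathbf 1-\ell(J)-[0,\varepsilon]^m$. Let $\phi$ be the sum of the indicators of these cubes, weighted by $\nu(J)$. By Step 4,
$$\int\phi\ge\tfrac12\varepsilon^m,\qquad\int\phi^2\le2\varepsilon^m(\delta N)^{-m/2}e^{\delta^4N}.$$
By Cauchy–Schwarz,
$$|A|\ge\tfrac18\varepsilon^m(\delta N)^{m/2}e^{-\delta^4N}=R^{m/2}e^{-o(R)}.$$

The set $A$ is independent of the reserve, and by (2.14) it meets the other hypothesis of Lemma 6. So whp there are a good $J$ and a subset $S$ of the reserve with
$$\ell(J\cup S)\in v\mathbf 1-[0,\varepsilon]^m.$$
In particular, $J\cup S$ is feasible.

The sum of $\tau+|r^u_j|$ over the reserve has conditional mean $O(\delta N\rho)=O(\sqrt\delta\,N\tau)$, so whp it is $o(N\tau)$. By the definition of $\iota$,
$$\sum_{j\in J}r_j^u=\tau\sum_{j\notin\text{reserve}}\big(\log(1+e^{x_j})-\iota_j\big).$$
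Combining these facts with (2.3), (2.12) and (2.14), we obtain
$$dV_n\ge D-Q+v\log\Theta-\tau H-2\varepsilon m-o(N\tau).\tag{2.15}$$

*Step 6. Comparing the bounds.* Constants are now independent of $\varepsilon$ and $K$. Suppose $m\to\infty$. The functions
$$\tfrac\tau2\log n-v\psi(\tau)\qquad\text{and}\qquad v\tau\psi'(\tau)-v\psi(\tau)$$
both equal $\Delta$ at $\tau^*$. Their derivatives on $[\tau^*,\tau]$ are $O(v\tau)$. So at $\tau$ both equal $\Delta+O(\varepsilon(m+\Delta))$, and we can use (2.8) in (2.13) and (2.15).

If $m$ is fixed, then $\Delta\to0$ and $\tau\log n\to0$. By (2.7), $v\log\Theta$ and $\tau H$ are $O(\varepsilon^2m)$.

In either case,
$$|dV_n-(D-Q-\Delta)|\le C\varepsilon(m+\Delta)$$
with probability at least $1-K^{-2}-o(1)$. Since $\varepsilon$ and $K$ are arbitrary, the lemma follows. ■

The main result is now at hand.

**Theorem 1** *Let $V_n$, $\overline V_n$, $v$ and $\Delta$ be as in (1.1)–(1.3).*

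*(i) If $m\ge2$ is fixed, then $2(m+3)(\overline V_n-V_n)$ converges in law to $\chi^2_{m-1}$.*

*(ii) If $m\to\infty$ and $m=o(\log n)$, then*
$$\overline V_n-V_n\sim\frac12+\frac\Delta m.$$
*In this case there are also asymptotically standard normal variables $\Xi_n$ such that*
$$V_n=v+\frac{\sqrt{2v}}m\,\Xi_n-(1+o_P(1))\Big(\frac12+\frac\Delta m\Big).$$

Proof: Every subsequence has a further subsequence along which either $v=o(\log n)$ or (A2) holds. So Lemmas 4, 5 and 7 prove (2.4). Subtracting,
$$\overline V_n-V_n=\frac{Q-\overline Q+\Delta}d+o_P\Big(1+\frac\Delta m\Big).$$
For fixed $m$, $\Delta\to0$ by (2.2), and (i) follows from Lemma 2(ii). For $m\to\infty$, Lemma 2 gives $Q/d\to\frac12$ and $\overline Q/d\to0$ in probability. This proves the first part of (ii). The second part follows from (2.4) and Lemma 2(i), with $\Xi_n=m(D/d-v)/\sqrt{2v}$. ■

## 3 Examples

Example 1 (two constraints). When $m=2$, both values are asymptotic to $3(n/24)^{1/3}$. Their difference converges in law to $Y^2/10$, where $Y$ is standard normal. For general fixed $m$, the limit law has mean $(m-1)/(2m+6)$, which increases to $\frac12$.

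Example 2 (the transition). Let $m=(t+o(1))\log n/\log\log n$ with $t>0$ fixed. Then $v=(\log n)^{1/t+o(1)}$. By Theorem 1 and (2.2),
$$\overline V_n-V_n\sim\begin{cases}\dfrac12&\text{if }t<1,\\[2mm]\dfrac1{2t}\log\log n&\text{if }t>1.\end{cases}$$

The jump at $t=1$ is resolved by choosing $m$ according to the size of $v$. Fix $c>0$. If $v/(\log n\log\log n)\to c$, then $\tau^*\to0$ and the second bound in (2.2) is asymptotically exact. Hence
$$\overline V_n-V_n\sim\frac12+\frac3{8\pi^2c}.$$
If $v/\log n\to c$, then
$$\overline V_n-V_n\sim\max_{0\le\tau<1}\Big\{\frac\tau2+c\log\frac{\sin\pi\tau}{\pi\tau}\Big\}\,\log\log n.$$
The coefficient increases from 0 to $\frac12$ as $c$ decreases from $\infty$ to 0.

Example 3 (the worst number of constraints). For every sequence $m=m(n)$,
$$\overline V_n-V_n\le\big(\tfrac12+o_P(1)\big)\log\log n.$$
By passing to subsequences we may assume that $m\to\infty$ and $m=o(\log n)$, since in the other cases the difference is bounded in probability. If $v\le\log n\,(\log\log n)^2$, the first bound in (2.2) gives $\Delta/m\le(\frac12+o(1))\log\log n$. For larger $v$, the second bound gives $\Delta/m\to0$. The constant $\frac12$ is attained when $v$ is of order $\log n/\log\log n$.

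Example 4 (a second term for $V_n$). Suppose that $m=o(\log n)$ and $v=o(m^2)$. The normal term in Theorem 1(ii) is then negligible, and
$$v-V_n\sim\frac12+\frac\Delta m.$$
For instance, take $m=\lfloor(\log n)/(\log\log n)^{1/2}\rfloor$. The formula $v$ of Mamer and Schilling then exceeds the optimal value by $(\frac12+o_P(1))\sqrt{\log\log n}$.

## References

Bobkov, S.G. and G.P. Chistyakov, "Bounds on the Maximum of the Density for Sums of Independent Random Variables," *Journal of Mathematical Sciences*, **199**, 100–106, 2014. (The inequality is restated as Theorem 1.2 of M. Madiman, J. Melbourne and P. Xu, arXiv:1705.00642.)

Borell, C., "Convex Measures on Locally Convex Spaces," *Arkiv för Matematik*, **12**, 239–252, 1974.

Borell, C., "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, **30**, 207–216, 1975.

Borst, S., D. Dadush and D. Mikulincer, "Integrality Gaps for Random Integer Programs via Discrepancy," arXiv:2203.11863, 2023.

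Dyer, M.E. and A.M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research*, **14**, 162–176, 1989.

Frieze, A.M. and M.R.B. Clarke, "Approximation Algorithms for the m-dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses," *European Journal of Operational Research*, **15**, 100–109, 1984.

Lovász, L. and M. Simonovits, "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures and Algorithms*, **4**, 359–412, 1993.

Lueker, G.S., "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems," in *Applied Probability–Computer Science: The Interface*, Vol. 1, Birkhäuser, 1982.

Lueker, G.S., "Average-Case Analysis of Off-Line and On-Line Knapsack Problems," *Journal of Algorithms*, **29**, 277–305, 1998a.

Lueker, G.S., "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems," *Random Structures and Algorithms*, **12**, 51–62, 1998b.

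Mamer, J.W. and K.E. Schilling, "On the Growth of Random Knapsacks," Working Paper 355, Western Management Science Institute, UCLA, 1988.

Pollard, D., "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, **7**, 186–199, 1991.

Schilling, K.E., "The Growth of m-Constraint Random Knapsacks," *European Journal of Operational Research*, **46**, 109–112, 1990.

Schilling, K.E., "Random Knapsacks with Many Constraints," *Discrete Applied Mathematics*, **48**, 163–174, 1994.

van de Geer, S. and L. Stougie, "On Rates of Convergence and Asymptotic Normality in the Multiknapsack Problem," *Mathematical Programming*, **51**, 349–358, 1991.
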